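# Short Proofs of PAC-Bayes Finite-Sample Guarantees for the Minimax Risk of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two main finite-sample theorems of Honorio and Jaakkola (2014) on the minimax risk of linear classifiers. For general random variables, one application of Markov's inequality suffices, and the prior and the Chi-squared divergence drop out of the bound. For sub-Gaussian random variables, we write the minimax risk as the squared sine of an angle. The theorem then follows from a scalar tail estimate and a single change of measure. Both results hold for every sample size, meet or improve the original constants, and have no $\mathcal O(1/m)$ remainder.

## 1 Introduction

The mean and variance of the margin limit how often a linear classifier can err. The worst case is given by a classical Chebyshev-type inequality [10], on which minimax probability machines are based [9]. In practice the moments are estimated from data, so one must know how much this estimation affects the bound.

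Honorio and Jaakkola [6] answered this question with two PAC-Bayes guarantees: their Theorem 9, under a fourth-moment condition, and their Theorem 14, for sub-Gaussian data. They control the first and second moments of the margin by separate PAC-Bayes inequalities, and then carry both errors through a ratio. This takes four concentration lemmas, a moment-series estimate in an appendix, and a perturbation argument that leaves a remainder. The closely related C-bound for majority votes [4, 8] is also estimated one moment at a time. Later work extended the change-of-measure step for unbounded losses [2, 5, 13], but we know of no other proof of the two theorems.

In this paper, we handle the ratio first, before any probability is used. Each theorem then reduces to bounding the expectation of one random variable.

- For general random variables, that variable need not depend on the weight vector, so no change of measure is required.
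- For sub-Gaussian random variables, we describe each weight vector by the mean and *standard deviation* of its margin. In these coordinates, the error in the minimax risk is at most a Euclidean distance. One PAC-Bayes inequality replaces the four one-sided inequalities of [6], and no second-order terms arise.

Our contribution is these reductions; the tools are known. Estimating second moments in Frobenius norm for minimax classification goes back to [14]. The distance between mean and standard deviation pairs is the one-dimensional Gelbrich distance [3], whose concentration is studied in [12]. Our scalar estimate uses Gaussian linearization, as in [7], and Bernstein's argument [1]. Integrating a tail bound before changing measure is due to McAllester [11]; see [2, 5] for related arguments with unbounded losses. The closing Lipschitz step is taken from [6]. We prove each of these steps where it is used.

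## 2 Preliminaries

A labeled example $(\mathbf x,y)\in\mathbb R^{n-1}\times\{-1,+1\}$ is encoded as $\mathbf z=y\left[\begin{smallmatrix}\mathbf x\\1\end{smallmatrix}\right]$, so that a weight vector $\mathbf w$ errs when $\mathbf w^{\mathrm T}\mathbf z\le0$. As in [6], $\mathbf z$ has mean $\boldsymbol\mu$ and positive definite covariance $\boldsymbol\Sigma$. From $m\ge1$ independent copies of $\mathbf z$, we compute the empirical mean $\widehat{\boldsymbol\mu}$ and covariance $\widehat{\boldsymbol\Sigma}$, both normalized by $1/m$. Put

$$\mathbf S=\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^{\mathrm T},\qquad \widehat{\mathbf S}=\widehat{\boldsymbol\Sigma}+\widehat{\boldsymbol\mu}\widehat{\boldsymbol\mu}^{\mathrm T}=\frac1m\sum_{i=1}^m\mathbf z^{(i)}\mathbf z^{(i)\mathrm T}.$$

The prior $\mathcal P$ and the posterior $\mathcal Q$ are distributions on the ellipsoid $\mathcal H=\{\mathbf w\mid\mathbf w^{\mathrm T}\mathbf S\mathbf w=1\}$. Only the posterior may depend on the sample. With $\rho=d\mathcal Q/d\mathcal P$, their divergences are $\mathcal{KL}(\mathcal Q\|\mathcal P)=\mathbb E_{\mathcal Q}[\log\rho]$ and $\chi^2(\mathcal Q\|\mathcal P)=\mathbb E_{\mathcal Q}[\rho]-1$. Both are infinite if $\rho$ does not exist. Throughout, $\delta\in(0,1)$.

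For a given $\mathcal Q$, let

$$\alpha=\mathbb E_{\mathcal Q}[\mathbf w^{\mathrm T}\boldsymbol\mu],\qquad\widehat\alpha=\mathbb E_{\mathcal Q}[\mathbf w^{\mathrm T}\widehat{\boldsymbol\mu}],\qquad\widehat\beta=\mathbb E_{\mathcal Q}[\mathbf w^{\mathrm T}\widehat{\mathbf S}\mathbf w].$$

Jensen's inequality gives $\alpha^2<1$ and $\widehat\alpha^2\le\widehat\beta$. The true and empirical Gibbs-Fisher functions of [6] are

$$\mathcal F=\frac{\alpha^2}{1-\alpha^2},\qquad\widehat{\mathcal F}=\frac{\widehat\alpha^2}{\widehat\beta-\widehat\alpha^2}\in[0,\infty].$$

The corresponding minimax risks, both in $[0,1]$, are

$$R=\frac1{1+\mathcal F}=1-\alpha^2,\qquad\widehat R=\frac1{1+\widehat{\mathcal F}}=1-\frac{\widehat\alpha^2}{\widehat\beta}.\tag{1}$$

If $\widehat\beta=0$, our results hold whichever value in $[0,\infty]$ is assigned to $\widehat{\mathcal F}$.

Following [6, Definition 3], we call $\mathbf z$ *sub-Gaussian* if

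$$(\forall\mathbf w\in\mathbb R^n)\quad\mathbb E\big[e^{\mathbf w^{\mathrm T}(\mathbf z-\boldsymbol\mu)}\big]\le e^{\frac12\mathbf w^{\mathrm T}\boldsymbol\Sigma\mathbf w}.\tag{2}$$

## 3 Bounds for the Expected Risk

We recall why $R$ and $e^{-\mathcal F/2}$ are the quantities to estimate. These arguments are classical, and Section 4 does not depend on them. Let $X=\mathbf w^{\mathrm T}\mathbf z$ with $\mathbf w\sim\mathcal Q$ independent of $\mathbf z$, so that $\mathbb E[X]=\alpha$ and $\mathbb E[X^2]=1$. In this section only, assume $\alpha>0$.

### 3.1 General Random Variables

Since $(1-\alpha X)^2\ge1$ whenever $X\le0$,

$$\mathbb P[X\le0]\le\mathbb E[(1-\alpha X)^2]=1-\alpha^2=R.$$

For a fixed $\mathbf w$, some distribution on $\mathbb R^n$ with the given moments attains this bound. Let $v_1=-\sqrt{\mathcal F}$ with probability $R$, and $v_1=1/\sqrt{\mathcal F}$ otherwise. This variable has mean $0$ and variance $1$. Let $\mathbf v$ have component $v_1$ in the direction of $\boldsymbol\Sigma^{1/2}\mathbf w$, and an independent standard Gaussian component on the orthogonal complement. Then $\mathbf z=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf v$ has the required moments, and $\mathbf w^{\mathrm T}\mathbf z=0$ with probability $R$.

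### 3.2 Sub-Gaussian Random Variables

Suppose that $\mathbb E[e^{\lambda(X-\alpha)}]\le e^{\lambda^2(1-\alpha^2)/2}$ for all real $\lambda$. For a fixed $\mathbf w$, this follows from eq.(2). Taking $\lambda=\alpha/(1-\alpha^2)$,

$$\mathbb P[X\le0]<\mathbb E[e^{-\lambda X}]\le e^{-\mathcal F/2}.$$

The first inequality is strict because $\mathbf 1[x\le0]<e^{-\lambda x}$ for every $x\ne0$. Thus the equality asserted in [6, Theorem 5] cannot occur when eq.(2) holds and $\mathbf w^{\mathrm T}\boldsymbol\mu>0$. This does not affect the finite-sample theorems.

## 4 PAC-Bayes Finite-Sample Bounds

We begin by stating the two results to be proved. Each holds for any prior $\mathcal P$, with probability at least $1-\delta$, simultaneously for all $\mathcal Q$. If $\mathbb E[(\mathbf z^{\mathrm T}\mathbf S^{-1}\mathbf z)^2]\le K$, then [6, Theorem 9] asserts that

$$|\widehat R-R|\le\sqrt{\frac{18\max(1,K-1)}{m\delta}\big(\chi^2(\mathcal Q\|\mathcal P)+1\big)}+\mathcal O\Big(\frac1m\Big).\tag{3}$$

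If $\mathbf z$ is sub-Gaussian and $m\ge16$, then [6, Theorem 14] asserts that

$$\big|e^{-\widehat{\mathcal F}/2}-e^{-\mathcal F/2}\big|\le\sqrt{\frac{36}m\Big(\mathcal{KL}(\mathcal Q\|\mathcal P)+\log\frac{4e^{16}}\delta\Big)}+\mathcal O\Big(\frac1m\Big).\tag{4}$$

The argument given for eq.(4) in [6] fixes a Chernoff parameter at $\sqrt m$, which leaves the factor containing the divergence outside the square root (see Lemma 12 there). We prove the stronger form displayed here.

### 4.1 General Random Variables

First, we bound the error in the risk by the errors in the two moments. Define

$$D(\mathbf w)=\big(\mathbf w^{\mathrm T}(\widehat{\boldsymbol\mu}-\boldsymbol\mu)\big)^2+\big(\mathbf w^{\mathrm T}\widehat{\mathbf S}\mathbf w-1\big)^2.$$

**Lemma 1.** *For every sample and every $\mathcal Q$, we have $|\widehat R-R|\le\mathbb E_{\mathcal Q}\big[\sqrt{8D(\mathbf w)}\big]$.*

*Proof.* If $\widehat\beta=0$, then $D\ge1$ almost surely under $\mathcal Q$, and the claim is immediate. Otherwise let $r=\widehat\alpha/\widehat\beta^{1/2}\in[-1,1]$. Then $|r-\widehat\alpha|=|r|\,|1-\widehat\beta^{1/2}|\le|1-\widehat\beta|$, and so

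$$|\widehat R-R|=|r^2-\alpha^2|\le2|r-\alpha|\le2\big(|\widehat\alpha-\alpha|+|\widehat\beta-1|\big).$$

Move the absolute values inside $\mathbb E_{\mathcal Q}$ and use $|x|+|y|\le\sqrt{2(x^2+y^2)}$. □

Next, we bound $D$ on all of $\mathcal H$ at once.

**Theorem 2.** *Assume $\mathbb E[(\mathbf z^{\mathrm T}\mathbf S^{-1}\mathbf z)^2]\le K$. With probability at least $1-\delta$:*

$$(\forall\mathcal Q)\quad\left|\frac1{1+\widehat{\mathcal F}}-\frac1{1+\mathcal F}\right|\le\sqrt{\frac{8K}{m\delta}}.$$

*Proof.* Let $\mathbf v=\mathbf S^{-1/2}\mathbf z$, so that $\mathbb E[\mathbf v\mathbf v^{\mathrm T}]=\mathbf I$, $\mathbb E\|\mathbf v\|^2=n$ and $\mathbb E\|\mathbf v\|^4\le K$. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, put

$$T=\Big\|\frac1m\sum_i\mathbf v^{(i)}-\mathbb E[\mathbf v]\Big\|^2+\Big\|\frac1m\sum_i\mathbf v^{(i)}\mathbf v^{(i)\mathrm T}-\mathbf I\Big\|_{\mathrm F}^2.$$

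For every $\mathbf w\in\mathcal H$, the vector $\mathbf S^{1/2}\mathbf w$ has unit length, so $D(\mathbf w)\le T$ by Cauchy-Schwarz. Adding the variances of all entries,

$$m\,\mathbb E[T]=\big(n-\|\mathbb E[\mathbf v]\|^2\big)+\big(\mathbb E\|\mathbf v\|^4-n\big)\le K.$$

By Markov's inequality, $T\le K/(m\delta)$ with probability at least $1-\delta$. Lemma 1 finishes the proof. □

Theorem 2 implies eq.(3), because $8K\le16\max(1,K-1)$ and $\chi^2\ge0$.

*Remark.* The hypothesis of eq.(3) already depends on the dimension, since it forces $K\ge(\mathbb E\|\mathbf v\|^2)^2=n^2$. The divergence becomes useful under the weaker hypothesis that $\mathbb E[(\mathbf w^{\mathrm T}\mathbf z)^4]\le\kappa$ on $\mathcal H$. In that case $\mathbb E[D(\mathbf w)]\le\kappa/m$, so $\mathbb E_{\mathcal P}[D]\le\kappa/(m\delta)$ with probability at least $1-\delta$. As in [6], Cauchy-Schwarz gives $\mathbb E_{\mathcal Q}[\sqrt D]\le\sqrt{(\chi^2+1)\mathbb E_{\mathcal P}[D]}$. Lemma 1 then yields $|\widehat R-R|\le\sqrt{8\kappa(\chi^2+1)/(m\delta)}$.

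### 4.2 Sub-Gaussian Random Variables

To each weight vector we attach the mean and standard deviation of its margin, both true and empirical:

$$\mathbf u(\mathbf w)=\Big(\mathbf w^{\mathrm T}\boldsymbol\mu,\ \sqrt{\mathbf w^{\mathrm T}\boldsymbol\Sigma\mathbf w}\Big),\qquad\widehat{\mathbf u}(\mathbf w)=\Big(\mathbf w^{\mathrm T}\widehat{\boldsymbol\mu},\ \sqrt{\mathbf w^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf w}\Big).$$

Let $\Delta(\mathbf w)$ be the squared distance between these two points of the plane. First, we show that $\Delta$ controls the error in the risk.

**Lemma 3.** *For every sample and every $\mathcal Q$, we have $(\widehat R-R)^2\le\mathbb E_{\mathcal Q}[\Delta(\mathbf w)]$.*

*Proof.* Regard $\mathbf u$, $\widehat{\mathbf u}$ and the constant function $\mathbf c=(1,0)$ as vectors in the Hilbert space $L^2(\mathcal Q;\mathbb R^2)$. Then

$$\|\mathbf u\|=\|\mathbf c\|=1,\quad\|\widehat{\mathbf u}\|^2=\widehat\beta,\quad\langle\mathbf u,\mathbf c\rangle=\alpha,\quad\langle\widehat{\mathbf u},\mathbf c\rangle=\widehat\alpha,\quad\|\mathbf u-\widehat{\mathbf u}\|^2=\mathbb E_{\mathcal Q}[\Delta].$$

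If $\widehat{\mathbf u}=0$, then $\mathbb E_{\mathcal Q}[\Delta]=1$ and we are done. Otherwise, let $\theta,\widehat\theta,\varphi\in[0,\pi/2]$ be the angles between the lines through $\mathbf u$ and $\mathbf c$, through $\widehat{\mathbf u}$ and $\mathbf c$, and through $\mathbf u$ and $\widehat{\mathbf u}$, respectively.

By eq.(1), $R=\sin^2\theta$ and $\widehat R=\sin^2\widehat\theta$. The triangle inequality for angles gives $|\widehat\theta-\theta|\le\varphi$. Hence

$$|\widehat R-R|=\sin(\widehat\theta+\theta)\,\sin|\widehat\theta-\theta|\le\sin\varphi\le\|\mathbf u-\widehat{\mathbf u}\|.$$

The last step holds because $\sin\varphi$ is the distance from the unit vector $\mathbf u$ to the line through $\widehat{\mathbf u}$. □

Next, we estimate $\Delta$ at a single weight vector. This is a statement about $m$ real random variables, and involves no prior or posterior.

**Lemma 4.** *If $\mathbf z$ is sub-Gaussian, then $\mathbb E\big[e^{m\Delta(\mathbf w)/11}\big]\le41$ for every $\mathbf w\in\mathcal H$.*

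*Proof.* Let $\sigma^2=\mathbf w^{\mathrm T}\boldsymbol\Sigma\mathbf w\in(0,1]$ and $Y=\mathbf w^{\mathrm T}(\mathbf z-\boldsymbol\mu)/\sigma$. Then $\mathbb E[Y^2]=1$, and eq.(2) gives $\mathbb E[e^{\lambda Y}]\le e^{\lambda^2/2}$ for all real $\lambda$. Let $a$ and $b$ be the sample averages of $Y$ and $Y^2$, and let $s=\sqrt{b-a^2}$. Then

$$\Delta(\mathbf w)=\sigma^2\big(a^2+(s-1)^2\big).$$

Fix $t>0$. We use three Chernoff bounds.

(i) Taking $\lambda=\pm t$ gives $\mathbb P[|a|>t]\le2e^{-mt^2/2}$.

(ii) For an independent standard Gaussian $g$ and $0<\lambda<1/2$,

$$\mathbb E[e^{\lambda Y^2}]=\mathbb E[e^{\sqrt{2\lambda}\,gY}]\le\mathbb E[e^{\lambda g^2}]=(1-2\lambda)^{-1/2}.$$

Choose $\lambda$ so that the right side equals $1+t$. Then $\lambda(1+t)^2=t+t^2/2$, and

$$\mathbb P[b>(1+t)^2]\le\big((1+t)e^{-t-t^2/2}\big)^m\le e^{-mt^2/2}.$$

(iii) Suppose $t\le1/2$. Letting $\lambda\to0$ in

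$$1+\tfrac{\lambda^2}2+\tfrac{\lambda^4}{24}\mathbb E[Y^4]\le\mathbb E[\cosh\lambda Y]\le e^{\lambda^2/2}$$

shows that $\mathbb E[Y^4]\le3$. So $\xi=\frac{2t}3(1-Y^2)$ satisfies $\xi\le\frac13$, $\mathbb E[\xi]=0$ and $\mathbb E[\xi^2]\le\frac89t^2$.

For $x\le\frac13$ we have $e^x\le1+x+\frac9{16}x^2$. Indeed, the Taylor remainder is at most $x^2/2$ for $x\le0$, and at most $\frac{x^2}2\sum_{j\ge0}(x/3)^j$ for $x\ge0$. Therefore $\mathbb E[e^\xi]\le1+t^2/2$, and

$$\mathbb P\big[b<1-\tfrac32t\big]=\mathbb P\Big[\sum_i\xi^{(i)}>mt^2\Big]\le\big((1+t^2/2)e^{-t^2}\big)^m\le e^{-mt^2/2}.$$

Outside these events, $|a|\le t$ and $1-2t\le s\le1+t$. The lower bound on $s$ is trivial for $t>1/2$. For $t\le1/2$, it follows from

$$s^2\ge1-\tfrac32t-t^2\ge1-2t\ge(1-2t)^2.$$

Thus $\mathbb P[\Delta(\mathbf w)>5t^2]\le4e^{-mt^2/2}$ for every $t>0$. Integrating this tail,

$$\mathbb E\big[e^{m\Delta(\mathbf w)/11}\big]=1+\int_0^\infty e^x\,\mathbb P[m\Delta(\mathbf w)>11x]\,dx\le1+4\int_0^\infty e^{-x/10}\,dx=41.\qquad\square$$

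Finally, one change of measure joins the two lemmas.

**Theorem 5.** *Assume $\mathbf z$ is sub-Gaussian. For any $m\ge1$ and any prior $\mathcal P$ on $\mathcal H$, with probability at least $1-\delta$:*

$$(\forall\mathcal Q)\quad\big|e^{-\widehat{\mathcal F}/2}-e^{-\mathcal F/2}\big|\le\sqrt{\frac{36}m\Big(\mathcal{KL}(\mathcal Q\|\mathcal P)+\log\frac{41}\delta\Big)}.$$

*Proof.* By Lemma 4, Tonelli's theorem and Markov's inequality, $\mathbb E_{\mathcal P}[e^{m\Delta/11}]\le41/\delta$ with probability at least $1-\delta$. On this event, consider any $\mathcal Q$ of finite divergence, with density $\rho=d\mathcal Q/d\mathcal P$. Jensen's inequality gives

$$\frac m{11}\mathbb E_{\mathcal Q}[\Delta]-\mathcal{KL}(\mathcal Q\|\mathcal P)=\mathbb E_{\mathcal Q}\Big[\log\frac{e^{m\Delta/11}}\rho\Big]\le\log\mathbb E_{\mathcal P}[e^{m\Delta/11}]\le\log\frac{41}\delta.$$

By Lemma 3,

$$(\widehat R-R)^2\le\frac{11}m\Big(\mathcal{KL}(\mathcal Q\|\mathcal P)+\log\frac{41}\delta\Big).\tag{5}$$

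Now $e^{-\mathcal F/2}=h(R)$ and $e^{-\widehat{\mathcal F}/2}=h(\widehat R)$, where $h(r)=e^{(1-1/r)/2}$ and $h(0)=0$. The derivative $h'(r)=h(r)/(2r^2)$ is positive, with maximum $8e^{-3/2}$ at $r=1/4$. Since $11\cdot64e^{-3}<704/20<36$, the claim follows from eq.(5). □

Theorem 5 implies eq.(4), because $41<4e^{16}$.

## 5 Concluding Remarks

Lemmas 1 and 3 hold for every sample, so independence and tail assumptions enter only through $\mathbb E[T]$ and Lemma 4. To treat dependent samples or other tail conditions, one would only need to replace those two estimates. Eq.(5) also gives a Kullback-Leibler guarantee for the polynomial-tail risk $1/(1+\mathcal F)$ under sub-Gaussian data. We chose the constants to keep the arithmetic short, and have not determined the best ones.
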